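\documentclass[10pt]{article}
\usepackage[hmargin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Bd}{B_{\mathrm{diag}}}
\newcommand{\Bf}{B_{\mathrm{full}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dn}[1]{\|#1\|_*}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of a Global Learning Rate\\ in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptively preconditioned online algorithms compete with the regret bound of the best regularization matrix in hindsight. Gradient descent with a single decreasing learning rate does not. We determine how much of this gap remains when the learning rates are unrestricted. On hyperrectangles, hyperellipsoids and all other zonoids, none of it does. For linear losses fixed in advance, lazily-projected gradient descent with i.i.d.\ exponential learning rates is, in the limit of large rates, $\sqrt{\pi/2}$-competitive with the best full matrix, although it adapts to nothing. Arbitrarily close to these sets the gap is polynomial. On $n$-dimensional sets within a factor $\beta>1$ of a hyperellipsoid, the optimal competitive ratio over $T$ rounds, among all methods built from gradients, Euclidean projections and scalar coefficients, is $\Theta_\beta\big(\min\{n,T\}^{\arccos(1/\beta)/\pi}\big)$. The lower bound holds even if the coefficients are chosen in hindsight and the number of projections is unlimited.
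\end{abstract}

\section{Introduction}

In online convex optimization, a learner is given a compact convex set $\F\subseteq\R^n$, which we take to contain the origin. In round $t=1,\dots,T$ it plays $x_t\in\F$, pays $f_t(x_t)$ for a convex function $f_t$, and sees a subgradient $g_t\in\partial f_t(x_t)$. Its performance is measured by
\[
\Regret=\sum_{t=1}^T f_t(x_t)-\min_{x\in\F}\sum_{t=1}^T f_t(x).
\]
McMahan and Streeter \cite{ms10} proposed comparing an algorithm with the best bound that a quadratic regularizer could have given. For a positive definite matrix $Q$, their bound is
\[
B(Q)=\frac12\max_{x,x'\in\F}(x-x')^\top Q(x-x')+\sum_{t=1}^T g_t^\top Q^{-1}g_t .
\]
Let $\Bd$ be its infimum over diagonal $Q$, and let $\Bf\le\Bd$ be its infimum over all $Q$. We call an algorithm \emph{$\kappa$-competitive} with one of these benchmarks if its expected regret never exceeds $\kappa$ times the benchmark. Their algorithm, FTPRL, is $\sqrt2$-competitive with $\Bd$ on hyperrectangles and with $\Bf$ on hyperellipsoids. It loses only a further factor $\beta$ on sets that are within a factor $\beta$ of such a shape.

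To show that matrices are really needed, they give problems on which FTPRL has regret $O(\sqrt T)$, while gradient descent with any \emph{non-increasing} global learning rate has regret $\Omega(T^{2/3})$ \cite[Theorem 1]{ms10}. We ask how far such a separation can be taken when nothing is assumed about the learning rates. The answer depends sharply on $\beta$. For $\beta=1$ there is no separation. For every $\beta>1$ there is a polynomial separation near hyperellipsoids, and we find its exponent.

\subsection{Follow the bootstrapped leader}

Let $\Pi$ be Euclidean projection onto $\F$, and let $\eta_1,\eta_2,\dots$ be independent exponential random variables with mean $1$. Lazily-projected gradient descent \cite{zinkevich} with learning rates $\gamma\eta_t$ plays
\begin{equation}\label{eq:lazy}
x_t=\Pi(\gamma u_{t-1}),\qquad\text{where } u_0=0,\quad u_t=u_{t-1}-\eta_tg_t .
\end{equation}
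As $\gamma\to\infty$, this point converges to the least-norm solution of
\begin{equation}\label{eq:ftbl}
x_t\in\argmax_{x\in\F}\ u_{t-1}\cdot x .
\end{equation}
The weights $\eta_t$ are those of the Bayesian bootstrap \cite{rubin}, so we call \eqref{eq:ftbl} \emph{follow the bootstrapped leader} (FTBL). It stores one vector and has no parameters. Its learning rates do not depend on the coordinate, the losses, the horizon or the feasible set.

In Section~\ref{sec:ftbl} we prove that for every fixed sequence of linear losses,
\begin{align*}
\E[\Regret]&\le\Bd&&\text{on every hyperrectangle,}\\
\E[\Regret]&\le\sqrt{\pi/2}\;\Bf&&\text{on every zonoid.}
\end{align*}
Zonoids include hyperrectangles, hyperellipsoids, and the sets $\{x:\norm{Ax}_p\le1\}$ with $A$ invertible and $2\le p\le\infty$. Both constants are smaller than $\sqrt2$. The $L_p$ balls with $p>2$ are exactly those on which the best diagonal matrix is generically not a multiple of the identity \cite[Theorem 4]{ms10}, yet one random scalar per round handles all of them.

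For a single run of FTBL, the restriction to linear losses is necessary: on $[-1,1]$ with $f_t(x)=|x-\frac12|$ it plays only endpoints after the first round. The deterministic algorithm that plays the mean of \eqref{eq:ftbl} satisfies both bounds for arbitrary convex losses.

\subsection{Competitive ratios without preconditioning}

We now define a class of algorithms broad enough to cover any use of global learning rates. Let $L_t$ be the smallest linear subspace of $\R^n$ that contains $g_1,\dots,g_{t-1}$ and satisfies $\Pi(L_t)\subseteq L_t$. It consists of the vectors that can be built from past gradients by linear combinations and Euclidean projections. An algorithm is \emph{unpreconditioned} if it always plays $x_t\in L_t\cap\F$.

The class contains greedy and lazy gradient descent started at the origin, dual averaging, FTPRL with multiples of the identity, and FTBL with least-norm tie-breaking. It allows momentum, restarts, and averages of any number of runs. The coefficients may be negative or random, and may depend on $\F$ in any way.

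Call $\F$ \emph{$\beta$-ellipsoidal} if $\El\subseteq\F\subseteq\beta\El$ for some hyperellipsoid $\El=\{x:\norm{Ax}_2\le1\}$ with $A$ symmetric positive definite. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\beta>1$, $\theta=\arccos(1/\beta)$ and $m=\min\{n,T\}$.
\begin{enumerate}
\item[(a)] There are a centrally symmetric $\beta$-ellipsoidal set $\F\subseteq\R^n$ and one sequence of $T$ linear losses on which every unpreconditioned algorithm has
\[
\Regret\ \ge\ \frac{1}{6\beta}\;m^{\theta/\pi}\,\Bf\ >\ 0 .
\]
\item[(b)] On every $\beta$-ellipsoidal set $\F\subseteq\R^n$, some deterministic unpreconditioned algorithm has, for all convex losses,
\[
\Regret\ \le\ \frac{6\beta^3}{\sqrt{\sin\theta}}\;m^{\theta/\pi}\,\Bf .
\]
\end{enumerate}
\end{theorem}

The losses in (a) do not depend on the algorithm, so choosing the learning rates in hindsight does not help. Take $n=T$, and scale the losses so that FTPRL guarantees regret $O(\sqrt T)$. The optimal regret without preconditioning is then of order
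\[
T^{\frac12+\frac1\pi\arccos\frac1\beta}.
\]
This is $T^{2/3}$ already for $\beta=2/\sqrt3\approx1.15$. It is $T^{3/4}$ for $\beta=\sqrt2$ and $T^{5/6}$ for $\beta=2$, and the exponent tends to $1$ as $\beta$ grows.

\subsection{Notation and technical background}\label{sec:notation}

We write $g_{1:t}=\sum_{\tau\le t}g_\tau$ and $G=\sum_{t\le T}g_tg_t^\top$. The support function of $\F$ is $h(u)=\max_{x\in\F}u\cdot x$, and its subdifferential $\partial h(u)$ is the set of maximizers. For a matrix, $\norm{\cdot}$ is the operator norm.

The set $\F$ is a \emph{zonoid} \cite{bolker} if
\begin{equation}\label{eq:zonoid}
h(u)=x_0\cdot u+\int|y\cdot u|\,d\mu(y)
\end{equation}
for a point $x_0$ and a finite measure $\mu$ on $\R^n$ with $\int\norm{y}_2\,d\mu<\infty$. For a hyperrectangle with widths $D_i$, the measure puts mass $D_i/2$ on each coordinate vector $e_i$. For the unit $L_p$ ball with $2\le p<\infty$, we have $h(u)=\norm{u}_q$ with $q=p/(p-1)\in(1,2]$, and $\mu$ is a multiple of the law of $n$ independent symmetric $q$-stable variables. Linear images of zonoids are zonoids.

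For a $\beta$-ellipsoidal set we put $\dn{g}=\norm{A^{-1}g}_2$ and $V=\sum_t\dn{g_t}^2$. The condition $\El\subseteq\F\subseteq\beta\El$ is equivalent to $\dn{g}\le h(g)\le\beta\dn{g}$ for all $g$. It implies
\begin{equation}\label{eq:sandwich}
2\sqrt{2V}\ \le\ \Bf\ \le\ 2\beta\sqrt{2V}.
\end{equation}
For the upper bound, minimize $B(\lambda A^2)\le2\lambda\beta^2+V/\lambda$ over $\lambda>0$. For the lower bound, given $Q$, let $\lambda=\max_{x\in\El}x^\top Qx$. Then $Q\preceq\lambda A^2$, so $B(Q)\ge2\lambda+V/\lambda$.

The proof of Theorem~\ref{thm:main}(b) uses two published results.
\begin{itemize}
\item On a set of Euclidean diameter $D$, FTPRL has regret at most $2D(\sum_t\norm{g_t}_2^2)^{1/2}$ \cite[Corollary 1]{ms10}. After the change of variable $x\mapsto Ax$, this gives a deterministic algorithm on any $\beta$-ellipsoidal set with
\begin{equation}\label{eq:ftprl}
\Regret\le4\beta\Big(\sum_t\dn{g_t}^2\Big)^{1/2}.
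\end{equation}
\item Arveson's distance formula \cite{arveson}: if a square matrix $W$ satisfies $\norm{(W_{ik})_{i\le j<k}}\le s$ for every $j$, then $\norm{W-K}\le s$ for some lower triangular $K$. If $W$ is real, we may replace $K$ by its real part.
\end{itemize}

\section{Analysis of FTBL}\label{sec:ftbl}

In this section the losses are $f_t(x)=g_t\cdot x$, with $g_1,\dots,g_T$ fixed in advance. Ties in \eqref{eq:ftbl} may be broken by any measurable rule.

\begin{theorem}\label{thm:zonoid}
If $\F$ is a zonoid with measure $\mu$, then FTBL satisfies
\[
\E[\Regret]\le2\sqrt2\int\sqrt{y^\top Gy}\;d\mu(y).
\]
\end{theorem}

The proof bounds regret by a quantity that is linear in $h$, which reduces the problem to one dimension. For a convex Lipschitz function $\phi$, define
\[
\Delta_\phi(u,w)=\phi(u+w)-\phi(u)-\min_{x\in\partial\phi(u)}x\cdot w\ \ge\ 0 .
\]

\begin{lemma}\label{lem:potential}
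Suppose $\phi(0)=0$, and $x_t\in\partial\phi(u_{t-1})$ is a function of $\eta_1,\dots,\eta_{t-1}$. Then
\[
\sum_{t=1}^T\E[g_t\cdot x_t]+\phi(-g_{1:T})\le\sum_{t=1}^T\E\,\Delta_\phi(u_{t-1},-\eta_tg_t).
\]
\end{lemma}

\begin{proof}
By definition, $\eta_tg_t\cdot x_t+\phi(u_t)-\phi(u_{t-1})\le\Delta_\phi(u_{t-1},-\eta_tg_t)$. Sum over $t$ and take expectations. Since $\eta_t$ is independent of $x_t$, we have $\E[\eta_tg_t\cdot x_t]=\E[g_t\cdot x_t]$. Jensen's inequality gives $\E\,\phi(u_T)\ge\phi(-g_{1:T})$.
\end{proof}

For the next two lemmas, fix nonzero reals $c_1,\dots,c_T$. Let $S_t=\sum_{\tau\le t}c_\tau\eta_\tau$, and let $M_t$ be the essential supremum of the density of $S_t$. Exponential rates have the useful property that the cost of round $t$ is controlled by $M_t$, which already includes the noise of round $t$. This is why no bound on the gradients is needed.

\begin{lemma}\label{lem:memoryless}
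Let $\phi:\R\to\R$ be convex, with all its slopes in an interval of length $D$. Then $\E\,\Delta_\phi(S_{t-1},c_t\eta_t)\le Dc_t^2M_t$.
\end{lemma}

\begin{proof}
By reflection we may assume $c=c_t>0$. Let $\nu$ be the second derivative of $\phi$, a measure of total mass at most $D$. For $w>0$,
\[
\Delta_\phi(u,w)=\int_{[u,\infty)}(u+w-z)_+\,d\nu(z).
\]
For $z\ge u$ we have $\E(u+c\eta_t-z)_+=c\,e^{-(z-u)/c}$. Therefore
\[
\E\,\Delta_\phi(S_{t-1},c\eta_t)=c^2\int\rho(z)\,d\nu(z),\qquad
\rho(z)=\E\Big[\tfrac1c\,e^{-(z-S_{t-1})/c}\,\mathbf 1\{S_{t-1}\le z\}\Big].
\]
The function $\rho$ is a density of $S_t$ and is right-continuous. Hence $\rho\le M_t$ everywhere.
\end{proof}

\begin{lemma}\label{lem:sum}
$\sum_{t=1}^Tc_t^2M_t\le\big(2\sum_{t=1}^Tc_t^2\big)^{1/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:sum}. A round with $c_t=0$ has $\Delta_\phi=0$. So the two lemmas give, for all real $c_1,\dots,c_T$,
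\begin{equation}\label{eq:oned}
\sum_{t=1}^T\E\,\Delta_\phi(S_{t-1},c_t\eta_t)\le D\Big(2\sum_{t=1}^Tc_t^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:zonoid}]
Apply Lemma~\ref{lem:potential} with $\phi=h$. Its left side is then $\E[\Regret]$. We have
\[
\min_{x\in\partial\phi(u)}x\cdot w=\lim_{\epsilon\downarrow0}\frac{\phi(u)-\phi(u-\epsilon w)}{\epsilon},
\]
so \eqref{eq:zonoid} and dominated convergence give
\[
\Delta_h(u,w)=\int\Delta_{|\cdot|}(y\cdot u,\,y\cdot w)\,d\mu(y).
\]
For each $y$, apply \eqref{eq:oned} with $\phi=|\cdot|$, $D=2$ and $c_t=-y\cdot g_t$. Here $S_t=y\cdot u_t$ and $\sum_tc_t^2=y^\top Gy$. Integrating over $y$ finishes the proof.
\end{proof}

The bound is tight up to a factor of $4$, for every zonoid and every $G$. Multiply the gradients by independent random signs $\sigma_t$, which leaves $G$ unchanged. Any online algorithm then has expected regret $\E\,h(\sum_t\sigma_tg_t)$. By Khintchine's inequality with its sharp constant \cite{szarek}, this is at least $2^{-1/2}\int\sqrt{y^\top Gy}\,d\mu(y)$.

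We now convert the bound into competitive ratios. On hyperrectangles we can also keep the learning rates finite.

\begin{corollary}\label{cor:box}
On a hyperrectangle with widths $D_i$, FTBL has $\E[\Regret]\le\Bd$. For every $\gamma>0$, gradient descent \eqref{eq:lazy} has $\E[\Regret]\le\Bd+\frac1{2\gamma}\sum_iD_i^2$.
\end{corollary}

\begin{proof}
Minimizing $B$ in each coordinate gives $\Bd=\sqrt2\sum_iD_i\sqrt{G_{ii}}$, which is the bound of Theorem~\ref{thm:zonoid}. For \eqref{eq:lazy}, let
\[
\phi(u)=\max_{x\in\F}\Big(u\cdot x-\frac{\norm{x}_2^2}{2\gamma}\Big).
\]
Then $\phi(0)=0$, $\nabla\phi(u)=\Pi(\gamma u)$, and $h\le\phi+\frac1{2\gamma}\sum_iD_i^2$. Also $\phi(u)=\sum_i\phi_i(u_i)$, where the slopes of $\phi_i$ lie in an interval of length $D_i$. Apply Lemma~\ref{lem:potential}, and then \eqref{eq:oned} in each coordinate.
\end{proof}

\begin{corollary}\label{cor:full}
On every zonoid, FTBL has $\E[\Regret]\le\sqrt{\pi/2}\;\Bf$.
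\end{corollary}

\begin{proof}
Let $Z$ be a centered Gaussian vector with covariance $G$, so that $\sqrt{y^\top Gy}=\sqrt{\pi/2}\;\E|y\cdot Z|$. Fix $Q$, and put
\[
r^2=\max_{x\in\F}(x-x_0)^\top Q(x-x_0),\qquad s^2=\sum_tg_t^\top Q^{-1}g_t=\E[Z^\top Q^{-1}Z].
\]
By Cauchy--Schwarz and Jensen,
\[
\E\int|y\cdot Z|\,d\mu(y)=\E\max_{x\in\F}Z\cdot(x-x_0)\le rs .
\]
Theorem~\ref{thm:zonoid} now gives $\E[\Regret]\le\sqrt{\pi/2}\cdot2\sqrt2\,rs$. Since $\F$ is symmetric about $x_0$, we have $B(Q)=2r^2+s^2\ge2\sqrt2\,rs$.
\end{proof}

For general convex losses, play the expectation of \eqref{eq:ftbl} over the rates, holding the observed subgradients fixed. This algorithm is deterministic, and with least-norm tie-breaking it is unpreconditioned. Its regret is at most its regret on the linear losses $g_t\cdot x$, which equals the expected regret of FTBL on that sequence. It therefore inherits all of the bounds above for FTBL.

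\section{Competitive Ratios Near a Hyperellipsoid}\label{sec:near}

Both parts of Theorem~\ref{thm:main} rest on a description of the subspaces that an unpreconditioned algorithm cannot leave.

\begin{lemma}\label{lem:invariant}
Let $P$ be the orthogonal projection onto a subspace $L$. Then $\Pi(L)\subseteq L$ if and only if $P\F\subseteq\F$.
\end{lemma}

\begin{proof}
Suppose $P\F\subseteq\F$, and let $u\in L$. The point $P\,\Pi(u)$ is feasible and is at least as close to $u$ as $\Pi(u)$ is. So the two points are equal, and $\Pi(u)\in L$.

Conversely, suppose $\Pi(L)\subseteq L$, and let $x\in\F$. Put $u=Px$ and $y=\Pi(u)\in L$. The optimality condition for $y$ is $(u-y)\cdot(x-y)\le0$. Since $x-u$ is orthogonal to $L$, the left side equals $\norm{u-y}_2^2$. Hence $Px=y\in\F$.
\end{proof}

Throughout this section, $\alpha=2\theta/\pi\in(0,1)$.

\subsection{The lower bound}

We need a Hilbert norm in which truncating a vector increases its length by at most a factor $\beta$, but in which the coordinate vectors are strongly correlated. We use Babenko's weighted trigonometric system \cite{babenko}. For $g\in\R^n$, let $\hat g(\omega)=\sum_{j=1}^ng_je^{\mathrm ij\omega}$ and
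\begin{equation}\label{eq:babenko}
\dn{g}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g(\omega)|^2\,w(\omega)\,d\omega,\qquad w(\omega)=|1-e^{\mathrm i\omega}|^{-\alpha}.
\end{equation}
This is a positive definite quadratic form, so $\dn{\cdot}$ is the support function of a hyperellipsoid $\El$. Let $C_j$ be the map that keeps the first $j$ coordinates and sets the others to zero. The proof of the next lemma follows Helson and Szeg\H{o} \cite{helson}.

\begin{lemma}\label{lem:truncate}
For the norm \eqref{eq:babenko}, $\dn{C_jg}\le\beta\dn{g}$ for all $j$ and $g$.
\end{lemma}

\begin{proof}
The function $(1-z)^{-\alpha}$ is analytic in the unit disc. Its boundary values $\psi(\omega)=(1-e^{\mathrm i\omega})^{-\alpha}$ satisfy $|\psi|=w$ and $|\arg\psi|\le\alpha\pi/2=\theta$. Hence
\[
|w-\psi\cos\theta|^2=w^2\big(1-2\cos\theta\cos(\arg\psi)+\cos^2\theta\big)\le w^2\sin^2\theta .
\]
Also $\int_{-\pi}^\pi e^{\mathrm ik\omega}\psi(\omega)\,d\omega=0$ for every integer $k\ge1$. This holds on circles of radius $r<1$ by Cauchy's theorem. It passes to the limit because $|1-re^{\mathrm i\omega}|\ge\frac12|1-e^{\mathrm i\omega}|$ and $w$ is integrable.

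Write $u=C_jg$ and $v=g-u$. The product $\hat v\,\overline{\hat u}$ contains only frequencies $k\ge1$. So
\[
\Big|\frac1{2\pi}\int\hat v\,\overline{\hat u}\,w\Big|
=\Big|\frac1{2\pi}\int\hat v\,\overline{\hat u}\,(w-\psi\cos\theta)\Big|
\le\sin\theta\,\dn{u}\dn{v}.
\]
It follows that $\dn{g}^2\ge\dn{u}^2-2\sin\theta\,\dn{u}\dn{v}+\dn{v}^2\ge\cos^2\theta\,\dn{u}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let
\[
\F=\operatorname{conv}\bigcup_{j=0}^nC_j\El,\qquad\text{so that}\qquad h(g)=\max_{0\le j\le n}\dn{C_jg}.
\]
This set is centrally symmetric, and Lemma~\ref{lem:truncate} shows that it is $\beta$-ellipsoidal. It satisfies $C_j\F\subseteq\F$ for every $j$.

Take $g_t=-e_t$ for $t\le m$, and $g_t=0$ afterwards. By Lemma~\ref{lem:invariant}, $L_t\subseteq\operatorname{span}(e_1,\dots,e_{t-1})$ for $t\le m$. So an unpreconditioned algorithm has loss zero in every round, and
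\[
\Regret=h(e_{1:m})\ge\dn{e_{1:m}}.
\]
All coordinate vectors have the same norm, so \eqref{eq:sandwich} gives $0<\Bf\le2\beta\sqrt{2m}\,\dn{e_1}$.

It remains to compare the two norms. On $[-\pi,\pi]$ we have $|\omega|^{-\alpha}\le w(\omega)\le\frac\pi2|\omega|^{-\alpha}$. For $0<|\omega|\le\pi/m$ we have
\[
|\widehat{e_{1:m}}(\omega)|=\Big|\frac{\sin(m\omega/2)}{\sin(\omega/2)}\Big|\ge\frac{2m}\pi .
\]
Therefore
\[
\frac{\dn{e_{1:m}}^2}{\dn{e_1}^2}
\ge\frac{(2m/\pi)^2\int_0^{\pi/m}\omega^{-\alpha}\,d\omega}{(\pi/2)\int_0^{\pi}\omega^{-\alpha}\,d\omega}
=\frac8{\pi^3}\,m^{1+\alpha}.
\]
So $\Regret/\Bf\ge m^{\alpha/2}/(\pi^{3/2}\beta)$, and $\pi^{3/2}<6$.
\end{proof}

The definition of an unpreconditioned algorithm is invariant under rotations. We may therefore rotate this instance until $A$ is diagonal. The upper bound in \eqref{eq:sandwich} then uses a diagonal matrix, so part (a) also holds with $\Bd$ in place of $\Bf$.

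\subsection{A matching upper bound}

We now show that no other construction gives a larger exponent. We split each gradient into a part that lies in $L_t$ and a part that is new. FTPRL handles the first parts. The new parts are controlled by the following inequality, which is proved in Appendix~\ref{app:basis}.

\begin{lemma}\label{lem:basis}
Let $d_1,\dots,d_k$ be nonzero vectors in a real Hilbert space with norm $\dn{\cdot}$. Suppose that $\dn{\sum_{i\le j}c_id_i}\le\beta\,\dn{\sum_{i\le k}c_id_i}$ for all $j\le k$ and $c\in\R^k$. Then
\[
\Big\|\sum_{i=1}^kd_i\Big\|_*^2\le\frac{36\beta^2}{\sin\theta}\;k^{\alpha}\sum_{i=1}^k\dn{d_i}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $P_t$ be the orthogonal projection onto $L_t$. It is known before round $t$. By Lemma~\ref{lem:invariant}, $P_t\F\subseteq\F$. So for every $g$,
\begin{equation}\label{eq:contract}
\dn{P_tg}\le h(P_tg)\le h(g)\le\beta\dn{g}.
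\end{equation}
Run the algorithm of \eqref{eq:ftprl} on the linear losses with gradients $P_tg_t$, and call its points $z_t$. Play $x_t=P_tz_t$, which lies in $L_t\cap\F$.

Put $d_t=g_t-P_tg_t$. For every $x\in\F$,
\[
f_t(x_t)-f_t(x)\le g_t\cdot(x_t-x)=(P_tg_t)\cdot(z_t-x)-d_t\cdot x .
\]
Summing and using \eqref{eq:ftprl}, we obtain
\begin{equation}\label{eq:split}
\Regret\le4\beta\Big(\sum_t\dn{P_tg_t}^2\Big)^{1/2}+h(-d_{1:T}).
\end{equation}
By \eqref{eq:contract}, the first term is at most $4\beta^2\sqrt V$.

The subspaces $L_t$ increase and $g_t\in L_{t+1}$, so $d_t\in L_{t+1}\cap L_t^\perp$. The vectors $d_t$ are thus orthogonal in the Euclidean sense, and at most $m$ of them are nonzero. Moreover $P_{j+1}\sum_tc_td_t=\sum_{t\le j}c_td_t$. By \eqref{eq:contract}, the nonzero $d_t$ satisfy the hypothesis of Lemma~\ref{lem:basis}, and $\dn{d_t}\le2\beta\dn{g_t}$. Hence
\[
h(-d_{1:T})\le\beta\dn{d_{1:T}}\le\frac{12\beta^3}{\sqrt{\sin\theta}}\;m^{\alpha/2}\sqrt V .
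\]
The two terms of \eqref{eq:split} add up to at most $16\beta^3m^{\alpha/2}\sqrt{V/\sin\theta}$. Finally, $16\sqrt V\le6\Bf$ by \eqref{eq:sandwich}.
\end{proof}

This algorithm uses $A$ to choose its coefficients, and we do not claim that it is efficient. Its purpose is to show that the exponent in part (a) is exact.

\subsection{Arbitrary symmetric feasible sets}

Letting $\beta$ grow with $n$ determines the worst case over all symmetric sets, up to a logarithm.

\begin{corollary}
Let $T\ge n\ge3$. Over centrally symmetric feasible sets in $\R^n$ with nonempty interior, the worst case of the best ratio against $\Bf$ attainable without preconditioning lies between $\sqrt n/(10\ln n)$ and $3\sqrt n$.
\end{corollary}

\begin{proof}
For the lower bound, take $\beta=\ln n$ in Theorem~\ref{thm:main}(a). Since $\arcsin(1/\beta)\le\pi/(2\beta)$, we have $n^{\theta/\pi}\ge\sqrt{n/e}$, and $6\sqrt e<10$.

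For the upper bound, John's theorem says that every such set is $\sqrt n$-ellipsoidal. Let $H=\sum_th(g_t)^2$. By \eqref{eq:contract}, the first term of \eqref{eq:split} is at most $4\sqrt{nH}$. At most $n$ of the $d_t$ are nonzero and $h(-d_t)\le2h(g_t)$, so the second term is at most $2\sqrt{nH}$. For any $Q$, let $r^2=\max_{x\in\F}x^\top Qx$. Then $h(g)^2\le r^2\,g^\top Q^{-1}g$, so $B(Q)\ge2r^2+H/r^2\ge2\sqrt{2H}$. The ratio is therefore at most $6\sqrt n/(2\sqrt2)\le3\sqrt n$.
\end{proof}

\section{Related work}

Competitive guarantees for adaptively chosen matrices are due to McMahan and Streeter \cite{ms10} and to Duchi, Hazan and Singer \cite{adagrad}. Per-coordinate gradient descent attains the same constant as Corollary~\ref{cor:box} \cite{sm10}. If the measure $\mu$ is known, the bound of Theorem~\ref{thm:zonoid} can likewise be obtained by running one adaptive learner for each direction $y$. What is new here is that a single non-adaptive scalar sequence does the work of all these learners, without knowledge of $\mu$. Foster, Rakhlin and Sridharan \cite{zigzag} obtain regret comparable to the empirical Rademacher complexity for many norms. Their algorithms need a Burkholder function for the norm, and their bounds carry UMD constants and logarithmic factors.

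Separations between global and per-coordinate rates were proved for non-increasing rates in \cite{ms10,sm10}. Levy and Duchi \cite{levy} prove a gap of order $\sqrt n$ for constant rates. Theorem~\ref{thm:main}(a) uses different feasible sets and makes no assumption on the rates. Corollary~\ref{cor:full} shows that a lower bound this general cannot hold on any zonoid.

Confining an algorithm to a growing subspace is a classical lower-bound technique \cite{nesterov}. A related class of online span methods, with one projection per round, is studied in \cite{span}. Recent $\Omega(T^{3/4})$ lower bounds for projection-free learning \cite{aggarwal,sinha,weibel} limit the number of oracle calls. We allow any number of calls, and limit only the vectors from which the queries are built.

FTBL is a form of follow the perturbed leader \cite{kv}. Lemma~\ref{lem:potential} is a version of the usual potential argument for such methods \cite{abernethy}, and anti-concentration of a random walk is used for the same purpose in \cite{devroye}. Van Erven, Kot{\l}owski and Warmuth \cite{dropout} perturb losses multiplicatively, with independent noise for each expert. The closest algorithm is sampled fictitious play, which gives each round one Bernoulli weight. Li and Tewari \cite{li} prove that it is Hannan consistent, with a bound polynomial in the number of actions. Jiang et al.\ \cite{jiang} obtain adaptive matrix bounds by smoothing with an explicitly maintained preconditioner. We know of no earlier competitive guarantee of the present kind for learning rates that are both global and independent of the data.

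Bounds of the form in Lemma~\ref{lem:basis}, with some exponent smaller than $1$, go back to McCarthy and Schwartz \cite{mccarthy}, Gurarii and Gurarii \cite{gurarii} and James \cite{james}. Weighted trigonometric systems were used in \cite{spijker,nikolski} to show that such exponents must tend to $1$ as $\beta$ grows. We need the exact exponent, so we give a proof. It uses classical tools from operator theory, and we claim no priority for the lemma itself.

\section{Conclusions}

Whether a global learning rate can replace a regularization matrix depends on the exact shape of the feasible set. On zonoids it can, and for linear losses fixed in advance it is enough to draw the rates at random. This success is fragile. Distorting a hyperellipsoid by a factor $\beta$ costs FTPRL only a factor $\beta$, but it can cost every unpreconditioned method a factor of order $\min\{n,T\}^{\arccos(1/\beta)/\pi}$, and this order is exact.

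Two questions remain open. We do not know the corresponding rate for sets within a factor $\beta$ of a hyperrectangle. We also do not know whether Theorem~\ref{thm:main}(b) can be attained with one projection per round.

\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{abernethy} J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{aggarwal} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
\bibitem{arveson} W.~Arveson. Interpolation problems in nest algebras. \emph{J.\ Funct.\ Anal.}, 20, 1975.
\bibitem{babenko} K.~I.~Babenko. On conjugate functions. \emph{Dokl.\ Akad.\ Nauk SSSR}, 62, 1948.
\bibitem{bolker} E.~D.~Bolker. A class of convex bodies. \emph{Trans.\ Amer.\ Math.\ Soc.}, 145, 1969.
\bibitem{devroye} L.~Devroye, G.~Lugosi and G.~Neu. Prediction by random-walk perturbation. COLT, 2013.
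\bibitem{adagrad} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{dropout} T.~van Erven, W.~Kot{\l}owski and M.~K.~Warmuth. Follow the leader with dropout perturbations. COLT, 2014.
\bibitem{zigzag} D.~J.~Foster, A.~Rakhlin and K.~Sridharan. ZigZag: A new approach to adaptive online learning. COLT, 2017.
\bibitem{gurarii} V.~I.~Gurarii and N.~I.~Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.}, 35, 1971.
\bibitem{helson} H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann.\ Mat.\ Pura Appl.}, 51, 1960.
\bibitem{james} R.~C.~James. Super-reflexive spaces with bases. \emph{Pacific J.\ Math.}, 41, 1972.
\bibitem{jiang} R.~Jiang, Z.~Mhammedi, M.~Mohri and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
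\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ Syst.\ Sci.}, 71, 2005.
\bibitem{levy} D.~Levy and J.~C.~Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019. Extended version with C.~Cheng, arXiv:1909.10455.
\bibitem{li} Z.~Li and A.~Tewari. Sampled fictitious play is Hannan consistent. \emph{Games Econ.\ Behav.}, 109, 2018.
\bibitem{mccarthy} C.~A.~McCarthy and J.~Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. \emph{Comm.\ Pure Appl.\ Math.}, 18, 1965.
\bibitem{ms10} H.~B.~McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010. arXiv:1002.4908.
\bibitem{span} Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
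\bibitem{nikolski} N.~Nikolski. Sublinear dimension growth in the Kreiss matrix theorem. \emph{Algebra i Analiz}, 25, 2013.
\bibitem{rubin} D.~B.~Rubin. The Bayesian bootstrap. \emph{Ann.\ Statist.}, 9, 1981.
\bibitem{sinha} M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375.
\bibitem{spijker} M.~N.~Spijker, S.~Tracogna and B.~D.~Welfert. About the sharpness of the stability estimates in the Kreiss matrix theorem. \emph{Math.\ Comp.}, 72, 2003.
\bibitem{sm10} M.~Streeter and H.~B.~McMahan. Less regret via online conditioning. arXiv:1002.4862.
\bibitem{szarek} S.~J.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
\bibitem{webb} S.~Webb. Central slices of the regular simplex. \emph{Geom.\ Dedicata}, 61, 1996.
\bibitem{weibel} J.~Weibel, P.~Gaillard, W.~Koolen and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.
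\bibitem{zinkevich} M.~Zinkevich. \emph{Theoretical Guarantees for Algorithms in Multi-Agent Settings}. PhD thesis, Carnegie Mellon University, 2004.
\end{thebibliography}
\end{small}

\appendix

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Let $a_t=\max_{\tau\le t}|c_\tau|$, and define $b_t\ge0$ by $a_t^2+b_t^2=\sum_{\tau\le t}c_\tau^2$. We first bound $M_t$ in terms of $a=a_t$ and $b=b_t$, by the Fourier method used for sections of the simplex \cite{webb}. We then sum the bounds using a potential.

\paragraph{The density.}
Convolution does not increase the supremum of a density, so $M_t\le1/a$. If $b>0$, Fourier inversion gives
\[
M_t\le\frac1\pi\int_0^\infty\prod_{\tau\le t}(1+c_\tau^2\omega^2)^{-1/2}\,d\omega .
\]
We always have $\prod_\tau(1+c_\tau^2\omega^2)\ge(1+a^2\omega^2)(1+b^2\omega^2)\ge(1+ab\,\omega^2)^2$. If $b\ge a$, then every $c_\tau^2$ is at most $s=(a^2+b^2)/2$. Concavity then gives $\ln(1+c_\tau^2\omega^2)\ge(c_\tau^2/s)\ln(1+s\omega^2)$, so $\prod_\tau(1+c_\tau^2\omega^2)\ge(1+s\omega^2)^2$. Since $\frac1\pi\int_0^\infty(1+\lambda\omega^2)^{-1}d\omega=1/(2\sqrt\lambda)$, we conclude that
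\[
M_t\le J(a,b):=
\begin{cases}
1/(2\sqrt{ab})&\text{if }0<b\le a,\\[2pt]
1/\sqrt{2(a^2+b^2)}&\text{if }b\ge a.
\end{cases}
\]
The function $J$ is continuous and decreasing in $b$.

\paragraph{The potential.}
Define
\[
\Psi(a,b)=
\begin{cases}
\frac43a+\frac23\,b^{3/2}a^{-1/2}&\text{if }b\le a,\\[2pt]
\sqrt{2(a^2+b^2)}&\text{if }b\ge a.
\end{cases}
\]
The two formulas agree at $b=a$, and $\partial\Psi/\partial b=2bJ(a,b)$. Since $2ab\le a^2+b^2$, the first formula has the larger derivative in $b$. Hence $\Psi(a,b)\le\sqrt{2(a^2+b^2)}$ everywhere. Put $\Psi_t=\Psi(a_t,b_t)$, with $\Psi_0=a_0=b_0=0$. It suffices to prove $c_t^2M_t\le\Psi_t-\Psi_{t-1}$.

Suppose first that $|c_t|\le a_{t-1}$. Then $a_t=a_{t-1}=a$ and $c_t^2=b_t^2-b_{t-1}^2$, so
\[
c_t^2M_t\le(b_t^2-b_{t-1}^2)\,J(a,b_t)\le\int_{b_{t-1}}^{b_t}2z\,J(a,z)\,dz=\Psi_t-\Psi_{t-1}.
\]

Otherwise $a=a_t=|c_t|$ and $b^2=b_t^2=\sum_{\tau<t}c_\tau^2$, so $\Psi_{t-1}\le\sqrt2\,b$. If $b\ge a$, then
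\[
c_t^2M_t\le\frac{a^2}{\sqrt{2(a^2+b^2)}}\le\sqrt{2(a^2+b^2)}-\sqrt2\,b\le\Psi_t-\Psi_{t-1}.
\]
If $r=b/a<1$, then $aM_t\le\min\{1,1/(2\sqrt r)\}\le\frac76-\frac23r$. The last inequality is clear for $r\le\frac14$. On $[\frac14,1]$ it holds because $1/(2\sqrt r)$ is convex, with equality at both endpoints. It remains to check that
\[
\tfrac76-\tfrac23r\le\tfrac43+\tfrac23r^{3/2}-\sqrt2\,r .
\]
This follows from $\sqrt2-\frac23<\frac34$ and $\max_{r\ge0}\big(\frac34r-\frac23r^{3/2}\big)=\frac9{64}<\frac16$. \qed

\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

The hypothesis implies that the $d_i$ are linearly independent. Let $\Gamma$ be the Gram matrix of the unit vectors $d_i/\dn{d_i}$. It is positive definite with unit diagonal. It suffices to prove $\norm{\Gamma}\le36\beta^2k^\alpha/\sin\theta$. We first replace $\Gamma$ by a triangular matrix whose numerical range lies in the sector
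\[
\Sigma=\{z\in\mathbb C:|\arg z|\le\theta\}\cup\{0\},
\]
and then bound that matrix by the maximum principle.

\paragraph{A triangular substitute.}
Write $\norm{x}_\Gamma^2=x^*\Gamma x$. Let $u\in\R^k$ be supported on the first $j$ coordinates, and let $v\ne0$ be supported on the others. By hypothesis,
\[
\cos^2\theta\,\norm{u}_\Gamma^2\le\min_{\lambda\in\R}\norm{u+\lambda v}_\Gamma^2=\norm{u}_\Gamma^2-\frac{(u^\top\Gamma v)^2}{\norm{v}_\Gamma^2}.
\]
Thus $|u^\top\Gamma v|\le\sin\theta\,\norm{u}_\Gamma\norm{v}_\Gamma$.

Take Cholesky factorizations $\Gamma=R^\top R=S^\top S$, with $R$ upper triangular and $S$ lower triangular. Let $W=(R^\top)^{-1}\Gamma S^{-1}$, so that $u^\top\Gamma v=(Ru)^\top W(Sv)$. The matrix $R$ maps the vectors supported on the first $j$ coordinates onto themselves, and $S$ does the same for the last $k-j$ coordinates. So every block $(W_{il})_{i\le j<l}$ has norm at most $\sin\theta$. By Arveson's formula, $\norm{W-K}\le\sin\theta$ for a real lower triangular $K$.

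The matrix $\Phi=R^\top KS$ is real and lower triangular. For all $x\in\mathbb C^k$,
\[
|x^*\Gamma x-x^*\Phi x|=|(Rx)^*(W-K)(Sx)|\le\sin\theta\;x^*\Gamma x .
\]
This has three consequences:
\begin{enumerate}
\item $x^*\Phi x\in\Sigma$ for every $x$.
\item The eigenvalues of $\Phi$ are its diagonal entries, and they lie in $(0,2)$.
\item $\norm{\Gamma}\le\norm{\Phi}/(1-\sin\theta)\le2\beta^2\norm{\Phi}$.
\end{enumerate}

\paragraph{Bounding $\Phi$.}
Let $N=\Phi^{-1}$. Its eigenvalues $\lambda_1,\dots,\lambda_k$, counted with multiplicity, are real and exceed $\frac12$. Writing $x=\Phi y$ shows that $x^*Nx=\overline{y^*\Phi y}\in\Sigma$. Hence $\norm{(N-zI)x}_2\ge\operatorname{dist}(z,\Sigma)$ for every unit vector $x$.

Fix unit vectors $x$ and $y$, and let $F(z)=y^*(N-zI)^{-1}x$. Then $F(0)=y^*\Phi x$, and $F(z)\prod_i(\lambda_i-z)$ is a polynomial. Put
\[
r=\tfrac12(3k)^{-\alpha},\qquad\Omega=\{z\neq-r:|\arg(z+r)|<\theta\}.
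\]
Every boundary point of $\Omega$ is at distance at least $r\sin\theta$ from $\Sigma$. So $|F|\le1/(r\sin\theta)$ on $\partial\Omega$.

The map $\zeta(z)=(z+r)^{1/\alpha}$ takes $\Omega$ conformally onto the right half-plane. The product
\[
b(z)=\prod_{i=1}^k\frac{\zeta(\lambda_i)-\zeta(z)}{\zeta(\lambda_i)+\zeta(z)}
\]
has modulus at most $1$ on $\overline\Omega$, and its zeros cancel the poles of $F$. Thus $Fb$ is analytic in $\Omega$, is continuous on $\overline\Omega$, and tends to zero at infinity. Since $0\in\Omega$, the maximum principle gives
\[
|F(0)|\,|b(0)|\le\frac1{r\sin\theta}.
\]
Each ratio $\epsilon_i=\zeta(0)/\zeta(\lambda_i)$ is at most $(2r)^{1/\alpha}=1/(3k)$. So
\[
b(0)=\prod_{i=1}^k\frac{1-\epsilon_i}{1+\epsilon_i}\ge1-2\sum_{i=1}^k\epsilon_i\ge\frac13 .
\]
As $x$ and $y$ were arbitrary, $\norm{\Phi}\le3/(r\sin\theta)\le18k^\alpha/\sin\theta$. The third consequence above now gives $\norm{\Gamma}\le36\beta^2k^\alpha/\sin\theta$. \qed

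\end{document}
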